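# Robin Hood Mean-Payoff Bidding Games: Approximation and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bidding game, two players move a token on a graph and buy each move in an auction. In the Robin Hood bidding games of Almagor, Avni and Dafni, a fraction $\lambda$ of the wealth gap passes from the richer player to the poorer one before each auction. These games were introduced with reachability objectives. We study the long-run average payoff that a budget can secure.

Let $\lambda$ be rational with $0<\lambda<\frac14$. We show that the game has a value for all initial budgets outside a finite computable set, that this value is a step function of the budget, and that it can be computed to any precision. Nevertheless, for every fixed such $\lambda$, it is undecidable whether the value is nonnegative, and the budget needed for a nonnegative payoff cannot be approximated. This holds already on strongly connected graphs with weights in $\{-1,0,1\}$. The range of $\lambda$ is sharp. The case $\lambda=0$ is known to be decidable, and for $\frac14\le\lambda<\frac12$ the value at every budget other than $0,\frac12,1$ is that of a finite turn-based game.

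**Keywords:** Bidding Games, Mean Payoff, Wealth Redistribution, Undecidability

## 1 Introduction

A *mean-payoff game* is played by two players who move a token forever along the edges of a weighted graph. Player 1 (she) wants the long-run average of the weights to be high, and Player 2 (he) wants it to be low. Such games are a standard model for the quantitative behavior of non-terminating systems [10, 16].

In a *Richman bidding game* [13], the players own budgets that sum to 1. Every move is auctioned, and the winning bid is paid to the loser. Mean-payoff Richman games are well understood [4]. On a strongly connected graph, the optimal payoff does not depend on the budgets, provided both are positive. On general graphs, the problem of finding the *threshold budget* that secures a given payoff is in $\mathsf{NP}\cap\mathsf{coNP}$.

Almagor, Avni and Dafni [2] added a regulator to this model. In their *Robin Hood* games, each auction is preceded by a transfer of a fraction $\lambda$ of the wealth gap to the poorer player. They proved that reachability games have threshold budgets and that these are computable. They left infinite-duration objectives open, noting that the usual reduction to strongly connected components fails. Since a regulator is meant to shape the long run, we take up the mean-payoff objective.

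**Example 1.1.** Let $\lambda=\frac15$, and consider the following graph with initial vertex $v$.

| vertex | $v$ | $u$ | $r$ | $c$ | $o$ | win | lose |
|---|---|---|---|---|---|---|---|
| neighbors | $u,c$ | $v,r$, win | $v$ | $o$, lose | win, lose | win | lose |
| weight | 0 | 0 | 1 | 0 | 0 | 1 | 0 |

The optimal payoff is 0 if Player 1's budget is below $\frac12$, and it is 1 if her budget is above $\frac{61}{72}$. In between, it is the transcendental number $\log_2\frac65$ (Section 3).

The central questions are whether an optimal payoff, called the *value*, exists and whether it can be found. For rational $0<\lambda<\frac14$ we answer them as follows.

1. A finite computable set of rational budgets, independent of the weights, cuts $[0,1]$ into open intervals. On each interval the value exists and is constant (Theorem 4.4).
2. The value on each interval can be computed to any precision (Theorem 5.1).
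3. For each fixed $\lambda$ in this range, deciding whether the value is nonnegative is $\Pi^0_1$-complete. No algorithm can even distinguish strongly connected games in which every positive budget secures a nonnegative payoff from those in which no budget below 1 does (Theorem 6.1 and Corollary 6.2).

Thus, an arbitrarily small amount of redistribution takes the problem from $\mathsf{NP}\cap\mathsf{coNP}$ to undecidability. For $\lambda\ge\frac14$ it is in $\mathsf{NP}\cap\mathsf{coNP}$ again (Proposition 7.1).

The second result cannot be obtained by rounding budgets to a fixed grid, because optimal play may depend on arbitrarily small sums of money. Instead, we write a budget in floating point relative to one of finitely many critical budgets. We prove that a bounded mantissa costs arbitrarily little payoff. The exponent is unbounded, but it fits in a single counter.

Mean-payoff objectives have also been studied under poorman, all-pay and discrete bidding [5, 6, 7], where budgets change only through bids. The closest model is that of *bidding games with charging* [3], in which vertices provide income. Robin Hood games are the Richman case in which all charges equal $\lambda/(1-2\lambda)$. The results of [3] concern qualitative objectives, and its lower bounds are $\mathsf{NP}$- and $\mathsf{coNP}$-hardness. Our third result shows that mean-payoff games with charging are undecidable.

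Several ingredients are borrowed. Lemma 2.1 is the one-step argument of [2, 13]. Our algorithm uses two theorems on one-counter systems [1, 11, 12], stated in Section 5.3. Removing subtraction by means of an offset, as in Section 6, is a known device, used for value iteration in [8]. Unrolling a recurrence along the accumulated weight, and comparing an infinite sum with its closed form, follows an idea from the Positivity-hardness proofs of [15].

## 2 Preliminaries

A *game* is a triple $\langle G,w,\lambda\rangle$. Here $G=(V,E)$ is a finite directed graph in which every vertex $v$ has a nonempty set $\Gamma(v)$ of out-neighbors, $w\colon V\to\mathbb Z$ is a weight function, and $\lambda\in[0,\frac12)$.

If Player 1 has budget $x$, and thus Player 2 has $1-x$, we call $y=2x-1\in[-1,1]$ the *lead*. A *configuration* is a pair $(v,y)$. Throughout,
$$\beta=1-2\lambda,\qquad \alpha=\frac1{2\beta}.$$
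A step from $(v,y)$ has three phases.

1. Redistribution changes the lead to $\beta y$.
2. The players simultaneously bid within their budgets. The higher bidder pays the bid to the other player. Player 1 wins ties.
3. The winner moves the token to a vertex of $\Gamma(v)$.

Note that a payment of $b$ changes the lead by $2b$. Strategies are deterministic and may depend on the history. For a play $(v_0,y_0),(v_1,y_1),\dots$, we set
$$S_t=\sum_{i<t}w(v_i),\qquad \mathrm{MP}=\liminf_{t\to\infty}\frac{S_t}{t}.$$
The *lower value* of a configuration is the supremum of the numbers $c$ for which Player 1 can guarantee $\mathrm{MP}\ge c$. The *upper value* is the infimum of those for which Player 2 can guarantee $\mathrm{MP}\le c$. If the two agree, we call them the *value* and write $\mathrm{val}(v,y)$.

Let $\mathrm{cl}(z)=\max(-1,\min(1,z))$. In terms of leads, the average property of [2] is expressed by the following monotone continuous operator on $[-1,1]^V$:
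$$F(f)(v)=\mathrm{cl}\Big(\alpha\big(\max_{u\in\Gamma(v)}f(u)+\min_{u\in\Gamma(v)}f(u)\big)\Big).$$

**Lemma 2.1.** *Let $f\in[-1,1]^V$. If $y>F(f)(v)$, then from $(v,y)$ Player 1 can ensure that the next configuration $(v',y')$ satisfies $y'>f(v')$. If $y<F(f)(v)$, then Player 2 can ensure $y'<f(v')$.*

*Proof.* Let $f^+$ and $f^-$ be the maximum and minimum of $f$ on $\Gamma(v)$. If $y>F(f)(v)$, then $F(f)(v)<1$, so $\beta y>(f^++f^-)/2$. Player 1 bids $b=(f^+-f^-)/4$. This is legal, since $\beta y-2b>f^-\ge-1$. If she wins, she moves to a minimizer of $f$, with a lead above $f^-$. If she loses, the new lead is at least $\beta y+2b>f^+$. The argument does not depend on the tie-breaking rule, so the second claim follows by symmetry. ∎

All our bidding strategies apply this lemma repeatedly, with $f$ changing from step to step.

## 3 An Instructive Example

We analyze Example 1.1, where $\beta=\frac35$ and $\alpha=\frac56$.

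**Proposition 3.1.** *In Example 1.1, $\mathrm{val}(v,y)$ is $0$ for $y<0$, is $\log_2\frac65$ for $0<y<\alpha^2$, and is $1$ for $y>\alpha^2$.*

*Proof.* Assign the numbers $-1,1,0,\alpha$ to win, lose, $o$, $c$. By Lemma 2.1, from $c$ Player 1 forces win with a lead above $\alpha$, and Player 2 forces lose with a lead below $\alpha$.

Let $0\le\eta\le\alpha^2$ and $\eta'=\eta/\alpha^2$. Assign $\eta'$ to both $v$ and $r$, or assign $\eta'$ to one of them and $-1$ to the other. Then $F$ gives $\alpha(\eta'-1)$ at $u$, and in turn $\alpha(\alpha(\eta'-1)+\alpha)=\eta$ at $v$. Hence, from $v$:

- With a lead above $\eta$, Player 1 forces either win, or arrival after two steps at $v$ or $r$ with a lead above $\eta'$.
- With a lead below $\eta$, Player 2 forces either lose, or arrival after two steps at whichever of $v,r$ he prefers, with a lead below $\eta'$.

Taking $\eta=\alpha^2$ and $\eta=0$, respectively, settles the two outer cases.

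At $r$, each player can multiply his or her bound by $\frac35$ by bidding 0. So an initial bound $\eta_0$ becomes $\eta_t=\eta_0(\frac65)^t2^{-S_t}$ at a visit to $v$ at time $t$.

Let $0<y<\alpha^2$. Player 1 starts with any $\eta_0\in(0,y)$. Either she reaches win, or $\eta_t<\alpha^2$ at every visit to $v$, which gives $S_t\ge t\log_2\frac65-O(1)$.

Player 2 starts with $\eta_0=\alpha^2$. He chooses $v$ if this keeps the bound at most $\alpha^2$. Otherwise he chooses $r$, and the round multiplies the bound by $\frac{108}{125}$. Unless he reaches lose, $\eta_t$ stays in $[\frac{108}{125}\alpha^4,\alpha^2]$, so $S_t\le t\log_2\frac65+O(1)$. ∎

The middle value is transcendental by the Gelfond–Schneider theorem. Observe that Player 2 can bring a lead in the middle range arbitrarily close to 0 by choosing $r$ repeatedly. Any fixed rounding error against Player 1 would then make the lead negative and reduce her payoff to 0.

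## 4 Existence of Values

In Sections 4–6, $\lambda$ is rational and $0<\lambda<\frac14$, so that $\frac12<\alpha<1$ and $1<2\beta<2$. In Section 4.1 we show that $F$ has finitely many fixed points. In Section 4.2 we describe a step that leads from one fixed point to another, and in Section 4.3 we iterate it.

### 4.1 Critical Leads

**Definition 4.1.** A *pattern* is a linear system in unknowns $\xi(v)$ that has, for each $v\in V$, one of the equations
$$\xi(v)=1,\qquad \xi(v)=-1,\qquad \xi(v)=\alpha(\xi(u)+\xi(u'))\quad\text{with }u,u'\in\Gamma(v),$$
where $u=u'$ is allowed. Let $P$ be the set of numbers in $[-1,1]$ that are coordinates of solutions of patterns. We call its elements *critical leads*, and we call the connected components of $[-1,1]\setminus P$ *classes*.

Note that $\pm1\in P$, and that $P$ does not depend on $w$. Let $\mathrm{Fix}$ be the set of fixed points of $F$. It contains the constant function $\mathbf 1$.

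**Lemma 4.2.** *Every pattern has a unique solution. The sets $P$ and $\mathrm{Fix}$ are finite, rational and computable, and $\mathrm{Fix}\subseteq P^V$.*

*Proof.* The matrix of a pattern is $I-\alpha A$ for an integer matrix $A$. A rational eigenvalue of an integer matrix is an integer, whereas $1/\alpha=2\beta$ is a rational number in $(1,2)$. So $I-\alpha A$ is invertible. There are finitely many patterns, and every fixed point of $F$ solves one of them. ∎

### 4.2 Credit Profiles

Let $B\in\mathrm{Fix}$. Intuitively, we give Player 1 a *credit* $k$ and ask her to keep $k+S_t$ nonnegative until the lead exceeds $B$. Define $\psi_t\colon V\times\mathbb Z\to[-1,1]$ as follows. For $k<0$, let $\psi_t(v,k)=B(v)$. For $k\ge0$, let
$$\psi_0(v,k)=-1,\qquad \psi_{t+1}(v,k)=F\big(\psi_t(\cdot,k+w(v))\big)(v).$$
By induction, $\psi_t(v,k)$ is at most $B(v)$, nonincreasing in $k$ and nondecreasing in $t$. We call $\psi=\lim_t\psi_t$ the *profile* of $B$. By continuity,
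$$\psi(v,k)=F\big(\psi(\cdot,k+w(v))\big)(v)\qquad\text{for }k\ge0.\tag{1}$$
Consequently, $B^\downarrow=\lim_{k\to\infty}\psi(\cdot,k)$ belongs to $\mathrm{Fix}$, and $B^\downarrow\le\psi(\cdot,k)\le B$ for all $k$.

**Lemma 4.3.** *Consider plays from $(v,y)$.*

1. *If $y>B^\downarrow(v)$, then Player 1 can ensure that $S_t$ is bounded from below or that $y_t>B(v_t)$ for some $t$.*
2. *If $B^\downarrow=B$ and $y<B(v)$, then Player 2 can ensure $\mathrm{MP}\le0$.*

*Proof.* (1) Choose $k\ge0$ with $y>\psi(v,k)$. By Equation (1) and Lemma 2.1, Player 1 can maintain $y_t>\psi(v_t,k+S_t)$ up to and including the first time at which $k+S_t<0$. At that time, if it exists, $y_t>B(v_t)$.

(2) Here $\psi(v,0)=B(v)$, so $y<\psi_T(v,0)$ for some $T$. Player 2 maintains $y_t<\psi_{T-t}(v_t,S_t)$ until $S_t<0$. This happens by time $T$, because no lead is below $-1$. At that time $y_t<B(v_t)$, so he can start again. Thus $S_t<0$ infinitely often. ∎

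### 4.3 The Value Is a Step Function

**Theorem 4.4.** *Let $\lambda\in(0,\frac14)$ be rational. For every rational $c$ there is $\Theta_c\in\mathrm{Fix}$ such that, from $(v,y)$, Player 1 can guarantee $\mathrm{MP}\ge c$ if $y>\Theta_c(v)$, and Player 2 can guarantee $\mathrm{MP}\le c$ if $y<\Theta_c(v)$. Moreover, $\mathrm{val}(v,y)$ exists for all $y\notin P$, and $\mathrm{val}(v,\cdot)$ is constant on each class.*

*Proof.* Replacing $w$ by a positive integer multiple of $w-c$, we may assume $c=0$. Let $B_0=\mathbf 1$ and $B_{i+1}=B_i^\downarrow$. This is a nonincreasing sequence in a finite set, so it stabilizes. Call its limit $\Theta_0$.

Player 2's claim is Lemma 4.3(2). For Player 1, we show by induction that she can guarantee $\mathrm{MP}\ge0$ whenever $y>B_i(v)$. For $i=0$ this is vacuous. The inductive step follows from Lemma 4.3(1), since $\mathrm{MP}$ ignores finite prefixes.

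Now fix $v$ and a class. For each rational $c$ we have $\Theta_c(v)\in P$. So either all lower values on the class are at least $c$, or all upper values on it are at most $c$. Hence no rational lies strictly between the infimum of the lower values and the supremum of the upper values, and all these values coincide. ∎

## 5 Approximating the Value

**Theorem 5.1.** *There is an algorithm that, given a game with rational $\lambda\in(0,\frac14)$, a vertex $v$, a rational lead $y\notin P$ and a rational $\varepsilon>0$, computes $\mathrm{val}(v,y)$ to within $\varepsilon$.*

Section 5.1 proves the key estimate on profiles. Section 5.2 uses it to pass to floating-point budgets. Section 5.3 provides a test for one-counter games, and Section 5.4 assembles the algorithm.

### 5.1 Profiles Are Flat Only Near Critical Leads

Let $d(y)$ be the distance from $y$ to $P$. Let $n=|V|$, let $W\ge1$ be an integer bound on $|w|$, and put $R=2nW$. Fix an integer $M$ with
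$$M\ge1+2^n\|(I-\alpha A)^{-1}\|_\infty$$
for the matrix $I-\alpha A$ of every pattern.

The next lemma says that $R$ units of credit save an amount of money proportional to the distance from $P$.

**Lemma 5.2.** *Let $\psi$ be the profile of $B\in\mathrm{Fix}$. If $\psi(v,k)\le y\le1$, then $\psi(v,k+R)\le y-d(y)/M$.*

*Proof.* Put $\sigma=\psi(v,k)-\psi(v,k+R)$. It suffices to find $l\in[k,k+R]$ with $d(\psi(v,l))\le(M-1)\sigma$. Indeed, then
$$d(y)\le y-\psi(v,l)+(M-1)\sigma\le M\big(y-\psi(v,k+R)\big).$$
If $k<0$, we take $l=k$, since $\psi(v,k)=B(v)\in P$.

Assume $k\ge0$, and take $l=k+nW$. For $0\le j\le n$, let $I_j$ be the set of integers within distance $(n-j)W$ of $l$. Call $u$ *$j$-flat* if $\psi(u,\cdot)$ varies by at most $2^j\sigma$ on $I_j$. Thus $v$ is $0$-flat. Let $g=\psi(\cdot,l)$.

We claim that if $u$ is $j$-flat and $j<n$, then $g$ satisfies, with error at most $2^j\sigma$, some pattern equation for $u$ whose right-hand side contains only $(j+1)$-flat vertices.

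If $\psi(u,\cdot)$ takes the value $1$ or $-1$ on $I_j$, the corresponding constant equation will do. Otherwise, let $\psi^+(i)$ and $\psi^-(i)$ be the maximum and minimum of $\psi(\cdot,i)$ on $\Gamma(u)$. By Equation (1),
$$\psi(u,i)=\alpha\big(\psi^+(i+w(u))+\psi^-(i+w(u))\big)\qquad\text{for }i\in I_j.$$
Let $J=I_j+w(u)$, which contains $I_{j+1}$. Both $\psi^+$ and $\psi^-$ are nonincreasing, so each varies by at most $2^j\sigma/\alpha\le2^{j+1}\sigma$ on $J$.

Choose a neighbor $u^+$ that attains $\psi^+(\max J)$, and a neighbor $u^-$ that attains $\psi^-(\min J)$. By monotonicity,
$$\psi^\pm(\max J)\le\psi(u^\pm,i)\le\psi^\pm(\min J)\qquad\text{for }i\in J.$$
Hence $u^+$ and $u^-$ are $(j+1)$-flat. Since $l\in J$, both $\alpha(g(u^+)+g(u^-))$ and $g(u)$ lie between $\psi(u,\max I_j)$ and $\psi(u,\min I_j)$. This proves the claim.

Apply the claim in breadth-first order, starting at $v$ and adding the vertices that appear on right-hand sides. A vertex first met at depth $j$ is $j$-flat, and $j<n$. We obtain a set $U\ni v$ and an equation for each vertex of $U$ that mentions only vertices of $U$.

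For $u\notin U$, use the equation $\xi(u)=1$ and redefine $g(u)=1$. Now $g$ satisfies a pattern with error at most $2^n\sigma$, so it lies within $(M-1)\sigma$ of the solution $\xi$ of that pattern. Finally, $\mathrm{cl}(\xi(v))$ belongs to $P$ and is at least as close to $g(v)$ as $\xi(v)$ is. ∎

### 5.2 The Floating-Point Game

Fix $B,C\in\mathrm{Fix}$ and an integer $N\ge1$, and let $Q=16M\cdot4^N$. A *float of exponent* $\ell\in\mathbb N$ is a number
$$p+i\,4^{-\ell}\qquad\text{with }p\in P,\ i\in\mathbb Z,\ |i|\le Q+2,$$
given together with its representation $(p,i,\ell)$.

We define a turn-based game $\mathcal H(B,C)$. A *position* is a pair $(v,y)$, where $y$ is a float of some exponent $\ell$ and $y>C(v)+4^{-\ell}$. If $y>B(v)$, the play *stops*. Otherwise, a move is made as follows.

- Player 1 chooses $u\in\Gamma(v)$ and floats $a\le b$ with a common exponent $\ell'\le\ell+1$. We require that $a+b\le2\beta y$, and that $(u,a)$ and all pairs $(u',b)$ with $u'\in\Gamma(v)$ are positions. If she has no such choice, she is *stuck*.
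- Player 2 chooses one of these positions.

As before, $S_t$ is the total weight of the first $t$ vertices.

**Lemma 5.3.** *Consider a strategy of Player 1 in $\mathcal H(B,C)$ from $(v,y)$ that never gets stuck, and let $y<y'\le1$. In the bidding game from $(v,y')$, she can make the token follow a play of this strategy, with the lead above the current float, up to and including the time at which that play stops, if it does.*

*Proof.* Given her choice $(u,a,b)$, let $f(u)=\min(a,1)$, and let $f=\min(b,1)$ elsewhere. Then $F(f)(v)\le y$. By Lemma 2.1 she reaches either $u$ with a lead above $a$, or another neighbor with a lead above $b$. She treats this outcome as Player 2's choice. ∎

**Lemma 5.4.** *From every position of $\mathcal H(B,B^\downarrow)$, Player 1 has a strategy that never gets stuck and keeps $S_t+Rt/N$ above some constant.*

*Proof.* Let $\psi$ be the profile of $B$. Player 1 keeps an integer $k$ such that the current position $(v,y)$, of exponent $\ell$, satisfies
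$$y>\psi(v,k)+4^{-\ell}.\tag{2}$$
Initially, this holds for large $k$. Since $\psi(\cdot,k)\ge B^\downarrow$, every pair of a vertex and a float that satisfies (2) is a position.

Suppose that the play does not stop at $(v,y)$. Then $\psi(v,k)<B(v)\le1$, and in particular $k\ge0$. Let $k'=k+w(v)$, and let $a^*$ and $b^*$ be the minimum and maximum of $\psi(\cdot,k')$ on $\Gamma(v)$. Let $u$ attain the minimum. By (1), (2) and $2\beta>1$,
$$a^*+b^*+4^{-\ell}\le2\beta y.\tag{3}$$

Once $\ell'$ is chosen, we write $\mu=4^{-\ell'}$ and let $\mathrm{up}(z)$ be the least float of exponent $\ell'$ that exceeds $z+\mu$. If $d(z)\le Q\mu$, then $\mathrm{up}(z)$ exists and is at most $z+2\mu$. Also, $\mathrm{up}$ is nondecreasing. We distinguish two cases according to $\Delta=\max(d(a^*),d(b^*))$.

*The case $\Delta\le Q\,4^{-\ell-1}$.* Player 1 takes $\ell'=\ell+1$, $a=\mathrm{up}(a^*)$ and $b=\mathrm{up}(b^*)$. By (3), we have $a+b\le a^*+b^*+4\mu\le2\beta y$. Every outcome satisfies (2) with credit $k'$.

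*The case $\Delta>Q\,4^{-\ell-1}$.* We call such a move a *loan*, since Player 1 raises her credit to $k'+R$. Put
$$a^\circ=a^*-d(a^*)/M,\qquad b^\circ=b^*-d(b^*)/M.$$
By Lemma 5.2, $\psi(u,k'+R)\le a^\circ$, and $\psi(u',k'+R)\le b^\circ$ for all $u'\in\Gamma(v)$. Since $d$ is 1-Lipschitz, we have $a^\circ\le b^\circ$ and $d(a^\circ),d(b^\circ)\le2\Delta$.

Let $\ell'$ be the least integer with $4M\mu\le\Delta$. It is positive, because $\Delta\le1$. By minimality,
$$16M\mu>\Delta>16M\cdot4^{N-\ell-1}.$$
Thus $\ell'\le\ell+1-N$ and $2\Delta\le Q\mu$. Player 1 takes $a=\mathrm{up}(a^\circ)$ and $b=\mathrm{up}(b^\circ)$. Then
$$a+b\le a^*+b^*-\Delta/M+4\mu\le a^*+b^*\le2\beta y,$$
and every outcome satisfies (2) with credit $k'+R$.

It remains to show that loans are rare. Let $k_0,\ell_0$ be the initial credit and exponent, and let $L_t$ count the loans among the first $t$ moves. The current exponent is nonnegative and at most $\ell_0+t-NL_t$, so $L_t\le(\ell_0+t)/N$. As long as the play does not stop, the credit $k_0+S_t+RL_t$ is nonnegative. Hence $S_t+Rt/N\ge-k_0-R\ell_0/N$. A final move lowers this bound by at most $W$. ∎

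### 5.3 A Test for One-Counter Games

A *one-counter game* has finitely many control states, each owned by a player, and a counter with values in $\mathbb N$. A transition has a rational weight, changes the counter by at most 1, and may test whether the counter is zero. Every configuration has an outgoing transition. A player *survives with credit $k$* if that player can keep the sum of $k$ and the total weight nonnegative forever. By scaling and subdividing, weights can be reduced to $\{-1,0,1\}$.

We use two published results.

**(A)** [1, Theorem 5] It is decidable whether a given player survives from a given configuration with a given credit.

**(B)** [11, 12], see also [1, Theorem 9]. The simulation preorder between two one-counter nets is effectively semilinear.

Here a *one-counter net* is a labelled one-counter system without zero tests, in which a transition is blocked if it would make the counter negative. Simulation is the usual game in which Duplicator must match each move of Spoiler with an equally labelled one. A player who cannot move loses, and Duplicator wins infinite plays.

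Lemma 5.4 gives no computable bound on the credit, so (A) does not apply directly. The next lemma overcomes this at the price of a small error.

**Lemma 5.5.** *There is an algorithm that takes a one-counter game, a set $Z_0$ of configurations with counter $0$ and a rational $\delta>0$, always terminates, and has the following properties.*

1. *If Player 1 survives with some credit from each configuration reachable from $Z_0$, then it accepts.*
2. *If it accepts, then after $\delta$ is added to every weight, Player 1 survives with some credit from each configuration in $Z_0$.*

*Proof.* Scale so that $\delta$ and all weights are integers. Let $S'_t$ be the total increased weight of the first $t$ transitions. Let $Z$ be the set of configurations with counter 0 that are reachable from $Z_0$. It is finite and computable.

For a configuration $s$, let $D(s)\in\mathbb N\cup\{\infty\}$ be the least $k$ for which Player 1 can keep $k+S'_t\ge0$ up to and including the first time the counter is 0, or forever if there is no such time. In particular, $D=0$ on $Z$.

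Say that Player 1 *profits* from $s_0\in Z$ if she can force a time $t$ with $S'_t>D(s_t)$, while visiting only configurations with finite $D$. The algorithm accepts if she profits from every $s_0\in Z$.

*Property 1.* Suppose she follows a strategy that survives from $s_0$ with credit $K$ under the original weights. At time $t$, the remainder of this strategy shows that $D(s_t)\le K+S'_t-\delta t$. So she profits as soon as $\delta t>K$.

*Property 2.* She plays in rounds, each starting in $Z$. First she forces a profit. This takes at least one transition and, by König's lemma, boundedly many. Then she follows a strategy witnessing $D(s_t)$ until the counter is 0. Throughout this second part, the increased weight accumulated in the round is positive. Hence $S'_t$ is bounded from below by a constant.

*Computing $D$.* Keep only the transitions enabled at positive counter values, and split each one so that its weight is charged before the counter changes. Form two nets on this control graph. Spoiler's net stores the counter minus 1, and Duplicator's net stores the credit.

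As in [1, Lemma 1], at a state of Player 2, Spoiler picks a uniquely labelled transition and Duplicator copies it. At a state of Player 1, Spoiler makes a dummy move and Duplicator picks a transition. Spoiler must then copy it, or else Duplicator enters a state that simulates everything.

Duplicator is blocked when the credit would become negative, and Spoiler is blocked when the original counter would reach 0. So Duplicator wins exactly when the credit is at least $D$. By (B), we can compute $m_0$ and $\pi$ such that, for each control state $q$, the function $m\mapsto D(q,m)$ is affine or identically infinite on each residue class modulo $\pi$ beyond $m_0$. We also obtain these affine functions and the remaining values.

*Deciding whether she profits.* Refine the control states to record $\min(m,m_0)$ and $m\bmod\pi$. Choose an integer $K$ so large that $K(m+1)-D(q,m)$, where finite, is nonnegative, and is nondecreasing along each of the above residue classes.

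We build a one-counter game in which *Player 2* tries to survive. His initial credit is $K$, and the weights are set so that his credit is $K(m+1)-S'_t$ when the counter is $m$. Transitions into configurations with $D=\infty$ are redirected, with weight 0, to a sink of weight 0.

After every other transition, Player 1 may *challenge*. A challenge counts the counter down, subtracts $K(m+1)-D(q,m)$ in nonnegative installments, and ends in the sink. It leaves Player 2 with credit $D(s_t)-S'_t$.

Player 1 can force a negative credit in this game exactly when she profits. By (A) and the determinacy of reachability games, this is decidable. ∎

### 5.4 The Algorithm

We first present $\mathcal H(B,C)$ as a one-counter game. For a move, let $j=\ell+1-\ell'\ge0$. Every condition in the definition of $\mathcal H(B,C)$ concerns the sign of an expression
$$r_0+4^{-\ell'}(r_1+r_24^{-j}),$$
with coefficients from a finite computable set of rationals. For large $\ell'$ the sign does not depend on $\ell'$, uniformly in $j$. For each fixed $\ell'$, it is eventually constant in $j$. We can therefore compute $\Lambda$ such that all these signs are determined by $\min(\ell',\Lambda)$ and $\min(j,\Lambda)$. We also require $2\cdot4^{-\Lambda}$ to be smaller than the length of every class.

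The control state stores $v$, $p$, $i$ and $\min(\ell,2\Lambda)$. The counter stores the rest of $\ell$. A move is carried out as follows.

1. Player 1 announces $u$, the pairs $(p,i)$ for $a$ and $b$, and the numbers $\min(\ell',\Lambda)$ and $\min(j,\Lambda)$. We allow only announcements that belong to a legal move. Since $\ell'+j=\ell+1$, the control state determines which these are. This transition has weight $w(v)+R/N$ and raises the exponent by 1.
2. She lowers the exponent one unit at a time, and finishes at a value consistent with the announcement. The control state prevents her from finishing early or going too far.
3. Player 2 chooses the outcome.

The transitions in steps 2 and 3 have weight 0. Stopping positions lead to a loop of weight 0, and stuck positions lead to a loop of weight $-1$. A move takes $j+3$ transitions, so $t$ moves from exponent $\ell_0$ take at most $4t+\ell_0$ transitions.

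*Proof of Theorem 5.1.* Assume $\varepsilon<1$, and take $N\ge2R/\varepsilon$ and $\delta=\varepsilon/8$. For $B,C\in\mathrm{Fix}$, write $B\to C$ if the algorithm of Lemma 5.5 accepts $\mathcal H(B,C)$ with
$$Z_0=\{(v,\,C(v)+2\cdot4^{-\Lambda})\;:\;C(v)<1\},$$
where the floats have exponent $\Lambda$. This relation is computable.

We always have $B\to B^\downarrow$. Indeed, by Lemma 5.4, Player 1 survives with some credit from every position of $\mathcal H(B,B^\downarrow)$. Every other reachable configuration is on the loop of weight 0 or lies inside a move that she can complete legally.

Call $B$ *good* if every configuration $(v,y)$ with $y>B(v)$ has lower value at least $-\varepsilon$. The function $\mathbf 1$ is vacuously good. We claim that if $B$ is good and $B\to C$, then $C$ is good.

Let $C(v)<1$, and choose $y'>C(v)+2\cdot4^{-\Lambda}$ in the class immediately above $C(v)$. By Lemmas 5.5 and 5.3, from $(v,y')$ Player 1 can either reach a lead above $B$, or keep $S_t+Rt/N+4\delta t$ bounded from below forever. So the lower value of $(v,y')$ is at least $-\varepsilon$. For every rational $c<-\varepsilon$, Theorem 4.4 now gives $\Theta_c(v)\le y'$. Since $\Theta_c(v)\in P$, it follows that $\Theta_c(v)\le C(v)$. Thus Player 1 can guarantee $c$ from every lead above $C(v)$, which proves the claim.

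Given $(v,y)$ with $y\notin P$, check whether some $B$ reachable from $\mathbf 1$ under $\to$ satisfies $B(v)<y$. If so, then $\mathrm{val}(v,y)\ge-\varepsilon$. If not, then $\Theta_0(v)>y$, because $\Theta_0$ is reachable, and so $\mathrm{val}(v,y)\le0$.

By shifting and scaling the weights, we obtain for each rational $c$ one of two correct answers: $\mathrm{val}(v,y)\ge c-\varepsilon$, or $\mathrm{val}(v,y)\le c$. Ask this along a grid of mesh $\varepsilon$ that starts below $-W$ and ends above $W+\varepsilon$. Some consecutive points $c$ and $c+\varepsilon$ receive the first and the second answer, respectively. Then $|\mathrm{val}(v,y)-c|\le\varepsilon$. ∎

## 6 Undecidability

We now show that the error in Theorem 5.1 cannot be removed.

**Theorem 6.1.** *Fix a rational $\lambda\in(0,\frac14)$. Given a two-counter machine, one can construct a strongly connected game with weights in $\{-1,0,1\}$ and a vertex $v_0$ such that the following hold.*

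1. *If the machine does not halt from zero counters, then Player 1 can guarantee $\mathrm{MP}\ge0$ from $(v_0,y)$ for every $y>-1$.*
2. *If it halts, then there is $T\ge1$ such that Player 2 can guarantee $\mathrm{MP}\le-1/T$ from $(v_0,y)$ for every $y<1$.*

**Corollary 6.2.** *For every fixed rational $\lambda\in(0,\frac14)$, deciding whether $\mathrm{val}(v,y)\ge0$, given a game, a vertex $v$ and a rational lead $y\notin P$, is $\Pi^0_1$-complete. The threshold budget for guaranteeing $\mathrm{MP}\ge0$ cannot be computed within any additive error below $\frac12$.*

*Proof.* Membership in $\Pi_1^0$ follows from Theorem 5.1. Hardness follows from Theorem 6.1 and [14]. In the games of Theorem 6.1, the threshold budget is 1 if the machine halts and 0 otherwise. ∎

The idea of the reduction is that the leads needed with credit $k$ encode the configuration of the machine after $k$ steps. The main constraint is that all arithmetic must be exact, although the only available gate is $F$.

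### 6.1 Circuits

We use two vertices win and lose, for now with self-loops. A *circuit* is a finite acyclic graph whose sinks are win, lose and some *inputs*, with a designated non-sink *output* that has no incoming edge. Given input values in $[-1,1]$, we assign $-1$ to win and $1$ to lose, and evaluate the other vertices by $F$.

An *expression* is built from variables and the constants $-1,0,1$ using $+$, $\min$ and $\max$.

**Lemma 6.3.** *For every expression $e$, and every $j$ beyond a computable bound, one can construct a circuit that computes $\alpha^je$ on all inputs in $[-1,1]$. One can also construct a circuit that computes $\mathrm{cl}(\rho e)$ for some $\rho\ge2$.*

*Proof.* A vertex $o$ with neighbors win and lose has value 0. A vertex whose neighbors are a fresh copy of $o$ and a vertex of value $z$ has value $\alpha z$. This handles variables and constants, and it allows us to increase $j$.

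Given $e_1,e_2$, take $j$ so large that $z_1=\alpha^je_1$ and $z_2=\alpha^je_2$ are computed by separate circuits and satisfy $|z_i|\le\min(\frac12,\frac1\alpha-1)$. Then no truncation by $\mathrm{cl}$ occurs below.

A vertex with neighbors $z_1,z_2$ computes $\alpha(z_1+z_2)$. A vertex with neighbors $z_1$, $z_2$ and win computes $\alpha(\max(z_1,z_2)-1)$. A vertex whose neighbors are the latter and a vertex of value $\alpha$ computes $\alpha^2\max(z_1,z_2)$. The minimum is dual.

Finally, a vertex with a single neighbor of value $z$ computes $\mathrm{cl}(2\alpha z)$. Since $2\alpha>1$, a long enough chain of such vertices gives the second claim. ∎

### 6.2 Counter Machines as Monotone Maps

**Lemma 6.4.** *Given a two-counter machine, one can construct a map $H\colon\mathbb R^m\to\mathbb R^m$ whose coordinates are expressions without the constants $\pm1$, a positive integer vector $\zeta$, and an integer $\kappa\ge1$, such that*
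$$(H^k\zeta)_1=2\kappa^k+\chi_k\qquad\text{for all }k\ge0.$$
*Here $\chi_k=1$ if the machine has halted after $k$ steps, and $\chi_k=0$ otherwise.*

*Proof.* Let the halting instruction jump to itself. Encode a configuration by a vector $\xi$ that consists of the two counters and a 0/1 indicator for each instruction. The indicator of the halting instruction comes first.

If an instruction with indicator $\xi_i$ tests the counter $\xi_c$, then $\min(\xi_i,\xi_c)$ indicates that this instruction is current and the counter is positive. Hence the next configuration is $g(\xi)$, where each $g_i$ is built from variables and 0 by negation, $+$ and $\min$.

For each such term $e$, there are expressions $e^+,e^-$ in variables $(x,\bar x,\tau)$ and a number $\kappa_e\in\mathbb N$ such that
$$e^\pm=\kappa_e\tau\pm e(\xi)\qquad\text{whenever }x_i=\tau+\xi_i\text{ and }\bar x_i=\tau-\xi_i\text{ for all }i.$$
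This is clear for variables, for 0 and for sums. Negation exchanges $e^+$ and $e^-$. Adding $\tau$ to both expressions increases $\kappa_e$ by 1. So for $\min(e_1,e_2)$ we may assume $\kappa_{e_1}=\kappa_{e_2}$, and we take $\min(e_1^+,e_2^+)$ and $\max(e_1^-,e_2^-)$.

Arrange that all $g_i$ have the same constant $\kappa\ge1$. Let $H=(g^+,g^-,\kappa\tau)$ and $\zeta=(2+\xi^0,\,2-\xi^0,\,2)$, where $\xi^0$ is the initial configuration. By induction,
$$H^k\zeta=\big(2\kappa^k+g^k(\xi^0),\ 2\kappa^k-g^k(\xi^0),\ 2\kappa^k\big).\qquad∎$$

Note that $H$ is monotone, positively homogeneous and Lipschitz.

### 6.3 The Reduction

*Proof of Theorem 6.1.* The game has *main vertices* $z_1,\dots,z_m,s,h$. Each is the output of its own circuit, and the inputs of the circuits are identified with the main vertices. Write $z=(z_1,\dots,z_m)$.

| vertex | weight | function computed by its circuit |
|---|---|---|
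| $z_i$ | $-1$ | $\gamma\max(H_i(z),\ \zeta_ih)$ |
| $s$ | $1$ | $\gamma(s+z_1)$ |
| $h$ | $0$ | $\mathrm{cl}\big(\rho\max(0,\ h,\ q(s-s^*))\big)$ |

Here $\gamma=\alpha^j$ is so small that Lemma 6.3 provides the circuits for $z_i$ and $s$, that $\gamma H$ is a contraction in the maximum norm, and that $\gamma H\zeta\le\zeta$. In particular, $\gamma\le\frac12$, $\gamma\zeta_i\le1$ and $\gamma\kappa<1$. The number
$$s^*=\sum_{k\ge1}2\kappa^k\gamma^{2k+1}$$
is rational, and $q$ is its denominator. The factor $\rho\ge2$ is given by Lemma 6.3. The vertex lose has weight $-1$, and all remaining vertices have weight 0. We add $v_0$ at the end.

Intuitively, the vertices $z_i$ run the machine, $s$ collects any evidence of halting, and $h$ amplifies it.

For $f\colon V\times\mathbb Z\to[-1,1]$, put $(\mathcal Ff)(v,k)=F(f(\cdot,k+w(v)))(v)$. Write $z(k),s(k),h(k)$ for the values of $f$ at the main vertices. Suppose that $f$ is $-1$ at win and $1$ at lose, and that $f=\mathcal Ff$ at the inner vertices of the circuits. Then the equation $f=\mathcal Ff$ at the main vertices reads
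$$z(k)=\gamma\max\big(H(z(k-1)),\ h(k-1)\,\zeta\big),\tag{4}$$
$$s(k)=\gamma\big(s(k+1)+z_1(k+1)\big),\tag{5}$$
$$h(k)=\mathrm{cl}\big(\rho\max(0,\ h(k),\ q(s(k)-s^*))\big).\tag{6}$$

*The case that the machine does not halt.* Define
$$h(k)=\begin{cases}1&k<0\\0&k\ge0,\end{cases}\qquad z(k)=\begin{cases}\gamma\zeta&k\le0\\\gamma^{k+1}H^k\zeta&k\ge0,\end{cases}\qquad s(k)=\sum_{i\ge1}\gamma^iz_1(k+i).$$
Since $\gamma H\zeta\le\zeta$, these functions are nonincreasing, with values in $[0,1]$. They satisfy (4) and (5). By Lemma 6.4 we have $s(0)=s^*$, so they also satisfy (6). Evaluating the circuits extends them to a solution of $f=\mathcal Ff$.

From $(h,y)$ with $y>0$, Player 1 maintains $y_t>f(v_t,S_t)$ until the token is at some $z_i$ with $S_t=0$. Before that, she avoids lose, and so $S_t\ge0$. If that moment never comes, then $\mathrm{MP}\ge0$.

If it comes, her lead exceeds $\gamma\zeta_i$, and we claim that she can force win. Let $g_0=(1,\dots,1)$ and $g_{l+1}=\gamma\max(H(g_l),\zeta)$. Evaluate the circuit of $z_i$ on the inputs $z=g_l$ and $h=1$. By Lemma 2.1, from $z_i$ with a lead above $(g_{l+1})_i$, she can force either win, or some $z_{i'}$ with a lead above $(g_l)_{i'}$. By induction, a lead above $(g_l)_i$ forces win. The vectors $g_l$ are iterates of a contraction with fixed point $\gamma\zeta$, so they converge to $\gamma\zeta$. This proves the claim.

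Thus Player 1 guarantees $\mathrm{MP}\ge0$ from $(h,y)$ whenever $y>0$.

*The case that the machine halts.* Let $f_0(v,k)=1$ if $v$ is lose, or if $v=h$ and $k<0$. Let $f_0=-1$ elsewhere. The functions $f_{l+1}=\max(f_0,\mathcal Ff_l)$ increase to a limit $f$. This limit satisfies (4) and (5) for all $k$, satisfies (6) for $k\ge0$, and has $h(k)=1$ for $k<0$.

By (4), $z(0)\ge\gamma\zeta$, and hence $z(k)\ge\gamma^{k+1}H^k\zeta$ for all $k\ge0$. Since $s$ is bounded, (5) gives
$$s(0)=\sum_{k\ge1}\gamma^kz_1(k)\ge s^*+\sum_{k\ge1}\gamma^{2k+1}\chi_k>s^*.$$
By (6), we have $h(0)>0$ and $h(0)\ge\min(1,2h(0))$. Therefore $h(0)=1$.

In particular, $f_l(h,0)\ge\frac12$ for some $l$. Let $T$ be $l$ plus the depth of the circuit of $h$. By monotonicity, $f_T(h,0)\ge\mathrm{cl}(\rho/2)=1$.

From $(h,y)$ with $y<1$, Player 2 maintains $y_t<f_{T-t}(v_t,S_t)$ until $f_0(v_t,S_t)=1$. This happens within $T$ steps, because no lead is below $-1$. The token is then at lose, or it is back at $h$ with $S_t\le-1$ and a lead below 1. In the latter case he starts again. Thus he guarantees $\mathrm{MP}\le-1/T$.

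*The initial vertex.* Let $v_0$ be the output of a further circuit, with weights 0, that computes $\mathrm{cl}(\rho'(2h-1))$ for some $\rho'\ge2$. It evaluates to $-1$ on $h=0$, and to $1$ on $h=1$. By Lemma 2.1, from $v_0$ with any lead above $-1$, Player 1 forces either win, or $h$ with a positive lead. With any lead below 1, Player 2 forces either lose, or $h$ with a lead below 1.

*Strong connectivity.* Replace the self-loop at win by a path from win to a new vertex $u_1$. Give $u_1$ the neighbors win and a new vertex $u_2$, and give $u_2$ the neighbors win and $v_0$. All new vertices have weight 0.

If we assign $-1$ to win and $1$ to $v_0$, then $u_2$ evaluates to 0 and $u_1$ to $-\alpha$. For a long enough path, win evaluates to $-1$ again. The strategies above bring Player 1 to win only with a lead above $-1$. So, by Lemma 2.1, she can keep the token in this gadget forever.

Treat lose dually, with weights $-1$. Both guarantees remain valid. Every vertex has a path to win or lose, and hence to $v_0$. Deleting the vertices that are not reachable from $v_0$ leaves a strongly connected graph. ∎

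## 7 Large Redistribution Factors

For $\lambda\ge\frac14$, all that matters is who is richer. Consider the following turn-based mean-payoff game on $V\times\{1,2\}$. At $(v,i)$, Player $i$ has two options. The player may *move*, choosing $u\in\Gamma(v)$ and going to $(u,3-i)$. Or the player may *pass*, so that the opponent chooses $u$ and the game goes to $(u,i)$. Either way, the round has weight $w(v)$. This is discrete bidding in the sense of [9], with a tie-breaking advantage and no chips.

The values $\nu(v,i)$ of this game are rational, both players have optimal strategies, and comparing $\nu(v,i)$ with a rational is in $\mathsf{NP}\cap\mathsf{coNP}$ [10, 16].

**Proposition 7.1.** *Let $\frac14\le\lambda<\frac12$. Then $\mathrm{val}(v,y)=\nu(v,1)$ for $0<y<1$, and $\mathrm{val}(v,y)=\nu(v,2)$ for $-1<y<0$.*

*Proof.* Player 1 simulates an optimal strategy, maintaining $y>0$ at states $(v,1)$ and $y>-1$ at states $(v,2)$. She applies Lemma 2.1 with the following functions $f$.

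- To move from $(v,1)$ to $u$, she uses $f(u)=-1$ and $f=1$ elsewhere. Then $F(f)(v)\le0$.
- To pass at $(v,1)$, she uses $f=0$.
- At $(v,2)$, let $u$ be her answer to a pass. She uses $f(u)=-1$ and $f=0$ elsewhere. Then $F(f)(v)=-1$, since $\alpha\ge1$. She interprets arrival at $u$ as a pass by Player 2, and any other outcome as a move by him.

Symmetrically, Player 2 simulates his optimal strategy, maintaining $y<1$ at $(v,1)$ and $y<0$ at $(v,2)$. ∎

## 8 Discussion and Future Research

For rational $0<\lambda<\frac14$, redistribution divides the non-critical budgets into finitely many classes, each with its own long-run payoff. That payoff can be approximated, but the budget needed to reach a prescribed payoff cannot. The two statements are compatible because the gap $1/T$ in Theorem 6.1 has no computable positive lower bound.

We have not bounded the complexity of the approximation. Lemma 5.4 uses mantissas of $O(nW/\varepsilon+\log M)$ bits, and it would be interesting to know whether this is optimal. We also make no general claim at critical budgets, where already reachability games can be undetermined [2].

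Finally, the results of Sections 4 and 5 rely on every pattern being nonsingular. This can fail when $2-4\lambda$ is an algebraic integer, and in general games with charging [3]. Whether mean-payoff values can be approximated in the presence of a continuum of fixed points remains open.
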